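\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\td}{\overset{d}{\to}}
\newcommand{\bib}{\par\noindent\hangindent 25pt}

\begin{document}

\noindent{\bf\Large Growth and Limit Laws of Spectral Radii for Polynomials in Matrices with I.I.D. Entries and Their Inverses}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Take a fixed noncommutative polynomial in finitely many independent $n\times n$ random matrices and their inverses. The entries of each matrix are independent copies of $\xi/\sqrt n$, where $\xi$ has mean zero, variance one and finite moments of all orders. Either all entries are real, or all satisfy $\E\xi^2=0$. We attach to the polynomial a rational number $\delta\ge0$, which counts the inverse letters that survive cyclic cancellation in its powers. If $\delta=0$, the spectral radius is bounded in probability. If $\delta>0$, the spectral radius divided by $n^{\delta/2}$ converges in distribution to a non-degenerate law, which depends on the entries only through whether they are real or complex. For a cyclically reduced word with at least one inverse letter, and complex entries, the limit is the law of Chang, Li and Qi (2018) for products of spherical matrices if and only if no matrix is inverted twice.

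\vspace{10pt}

\noindent{\bf Keywords:} spectral radius, universality, spherical ensemble, free group, noncommutative polynomial, hard edge

\section{Introduction}

The spectral radius of a square matrix is the largest modulus of its eigenvalues. For non-Hermitian random matrices, its fluctuations were first understood in Gaussian models. Kostlan (1992) observed that the eigenvalue moduli of the complex Ginibre ensemble behave as independent random variables, and Rider (2003) derived a Gumbel limit from this. Jiang and Qi (2017) applied the same idea to products of Ginibre matrices and to the spherical ensemble $\mathbf A^{-1}\mathbf B$, where $\mathbf A$ and $\mathbf B$ are independent complex Ginibre matrices. Later results on Gaussian products include Liu and Wang (2019) and Ma and Meng (2026).

An inverse factor changes the nature of the problem, because the spectral radius then grows with $n$ and stays random. For the spectral radius $M_n$ of a product of a fixed number $p$ of independent spherical matrices, Chang, Li and Qi (2018) proved that
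\begin{equation}\label{clq}
\frac{M_n}{n^{p/2}}\td\max_{i\ge1}\prod_{j=1}^p\Gamma_{ij}^{-1/2},
\end{equation}
where the $\Gamma_{ij}$ are independent and $\Gamma_{ij}$ has the Gamma($i$) distribution. Their proof starts from the joint eigenvalue density of Adhikari {\it et al.} (2016). For a single ratio of complex matrices whose entries have a bounded density and satisfy moment conditions, the same limit was obtained by Chafa\"{\i}, Garc\'{\i}a-Zelada and Xu (2025) with four matching moments, and by Vianna (2026) with two. Vianna describes the limit through the hard edge of one matrix and an independent Gaussian array. This is the earlier work closest to ours.

The global distribution of the eigenvalues is understood for a much wider class of expressions. G\"otze, K\"osters and Tikhomirov (2015) treat products involving inverses. Han (2026) and Collins {\it et al.} (2026) treat noncommutative polynomials, and Collins {\it et al.} (2024) treat self-adjoint rational functions. Dubach and Peled (2021) study words in which a matrix may occur several times.

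These results do not determine the largest eigenvalues of the commutator $\mathbf A^{-1}\mathbf B^{-1}\mathbf A\mathbf B$ or of the sum $\mathbf A^{-1}\mathbf B\mathbf A+\mathbf C$. For such matrices we know of no joint eigenvalue density and no earlier limit theorem for the spectral radius, even with Gaussian entries. It is not clear in advance which power of $n$ should replace $n^{p/2}$ in \eqref{clq}.

We determine the power and the limit for every fixed polynomial in the matrices and their inverses whose spectral radius diverges. The entries are i.i.d.\ with all moments finite, and are either real or complex with $\E\xi^2=0$. They need no density. The power is $n^{\delta/2}$, where $\delta$ is a rational number computed in the free group. With complex entries, for example, the commutator obeys \eqref{clq} with $p=2$, while $\mathbf A^{-1}\mathbf B\mathbf A+\mathbf C$ has spectral radius of order $n^{1/4}$.

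The proof combines convergence of traces with a separate tightness estimate, as in Bordenave, Chafa\"{\i} and Garc\'{\i}a-Zelada (2022). The traces are computed by permuting rows and columns at random, in the spirit of Hoeffding (1951) and Male (2020). Tightness is harder, because the natural limiting operator is unbounded. We remove all cancellations by an Ihara--Bass formula with matrix weights, as in Bordenave and Collins (2019). We then rescale the weights by a lattice argument that goes back to Bass (1980). Finally we split the resulting matrix into triangular parts and measure them in different norms. This last step is modelled on the paraproduct method of Gubinelli, Imkeller and Perkowski (2015).

Section~\ref{main} states the two theorems, and Section~\ref{proofs} proves them.

\section{Main Results}\label{main}

Let $\G_1,\dots,\G_m$ be independent $n\times n$ matrices. The entries of $\sqrt n\,\G_i$ are independent copies of a variable $\xi_i$ whose law does not depend on $n$. Throughout the paper we assume that
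\begin{equation}\label{ass}
\E\xi_i=0,\qquad \E|\xi_i|^2=1,\qquad \E|\xi_i|^k<\infty\quad\text{for all }k,
\end{equation}
and that either all $\xi_i$ are real (the {\it real case}) or $\E\xi_i^2=0$ for all $i$ (the {\it complex case}). The $\G_i$ are invertible with probability tending to one, and we work on that event.

Let $F_m$ be the free group on $g_1,\dots,g_m$. For $g\in F_m$, let $g(\G)$ be the matrix obtained by substituting $\G_i$ for $g_i$. A {\it polynomial} is a finite sum $P=\sum_g p_g\,g$ whose coefficients $p_g$ are complex $r\times r$ matrices. Put
\[
P(\G)=\sum_gp_g\otimes g(\G),\qquad M_n=\text{the spectral radius of }P(\G).
\]

The {\it degree} $\deg g$ is the number of inverse letters in a cyclically reduced word conjugate to $g$. Let $t_k(g)$ be the sum of the traces of the coefficients of $P^k$ over the conjugacy class $[g]$. Thus
\begin{equation}\label{tk}
\tr P(\G)^k=\sum_{[g]}t_k(g)\tr g(\G).
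\end{equation}
With the convention $\sup\emptyset=0$, define
\begin{equation}\label{delta}
\delta=\delta(P)=\sup\Big\{\frac{\deg g}{k}:\ k\ge1,\ t_k(g)\ne0\Big\}.
\end{equation}

We now describe the limit. A {\it link} is a triple $e=(i,W,j)$, where $W$ is a possibly empty word without inverse letters and $g_i^{-1}Wg_j^{-1}$ is reduced. A conjugacy class of degree $p\ge1$ contains a cyclically reduced word $g_{i_1}^{-1}W_1\cdots g_{i_p}^{-1}W_p$. This identifies the class with the closed chain of links $e_t=(i_t,W_t,i_{t+1})$, $t \bmod p$, taken up to rotation.

Let $\sigma_1\le\sigma_2\le\cdots$ be the singular values of a Gaussian matrix $\G_1$, real or complex according to the case. The sequence $(1/(n\sigma_k))_{k\ge1}$ has a limit in law, the reciprocal of the hard edge process. Let $D_i=\diag(d_{i1},d_{i2},\dots)$, $1\le i\le m$, be independent copies of this limit. For each link $e$, let $Z_e$ be an infinite matrix of standard normal variables, again real or complex according to the case. All these variables are independent of each other and of the $D_i$. For a class of degree $p\ge1$ set
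\begin{equation}\label{tau}
\tau(g)=\lim_{L\to\infty}\tr\big(D^{L}_{i_1}Z_{e_1}\cdots D^{L}_{i_p}Z_{e_p}\big),
\end{equation}
where $D_i^L$ retains the first $L$ diagonal entries of $D_i$. The limit exists in probability by Lemma~\ref{traces}. When $\delta>0$, put
\[
\tau_k=\sum_{[g]:\ \deg g=\delta k}t_k(g)\,\tau(g).
\]

\begin{theorem}\label{thm1}
Assume \eqref{ass}, in the real or the complex case, and let $P$ be a fixed polynomial. Then $\delta$ is rational.

\noindent a. If $\delta=0$, there is a constant $C$ such that $\PP(M_n\le C)\to1$.

\noindent b. If $\delta>0$, then
\[
\frac{M_n}{n^{\delta/2}}\td R_P:=\limsup_{k\to\infty}|\tau_k|^{1/k}\qquad\text{as }n\to\infty.
\]
We have $0<R_P<\infty$ almost surely, and $\PP(R_P>x)>0$ for every $x$. Jointly with this convergence, the eigenvalues of $n^{-\delta/2}P(\G)$ converge in distribution as a point process on $\C\setminus\{0\}$. The limit is the unique configuration $\Lambda$ such that $\sum_{\lambda\in\Lambda}\lambda^k$ converges absolutely to $\tau_k$ for all large $k$.
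\end{theorem}

The second theorem identifies the words for which \eqref{clq} holds.

\begin{theorem}\label{thm2}
Assume \eqref{ass} in the complex case. Let $P=w$ be a fixed cyclically reduced word with $p\ge1$ inverse letters, so that $\delta=p$. If these $p$ letters are distinct, then \eqref{clq} holds. Otherwise $\E R_w=\infty$, whereas the limit in \eqref{clq} has a finite mean.
\end{theorem}

\noindent{\bf Remark 1.} Theorem~\ref{thm2} places no restriction on the letters that are not inverted. In the complex case, $\mathbf A^{-1}\mathbf B^{-1}\mathbf A\mathbf B$ and $\mathbf A^{-1}\mathbf B\mathbf A\mathbf B\mathbf C^{-1}\mathbf B^{3}$ both obey \eqref{clq} with $p=2$. The word $\mathbf A^{-1}\mathbf B\mathbf A^{-1}\mathbf C$ has the same order of growth and a different limit.

\vspace{8pt}
\noindent{\bf Remark 2.} Let $P=x+y$ with $x=g_1^{-1}g_2g_1$ and $y=g_3$. The degree of a product of $x$'s and $y$'s is the number of cyclic occurrences of $xy$ in it. Hence $\delta=1/2$, $\tau_{2s}=2\tau((xy)^s)$ and $\tau_{2s+1}=0$. In the complex case the two theorems give
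\[
M_n/n^{1/4}\td\max_{i\ge1}\Gamma_{i1}^{-1/4},
\]
although each summand has a bounded spectral radius. Every positive rational $a/b$ occurs as $\delta$: take a $b\times b$ cyclic matrix $P$ with $P^b=g_1^{-a}I$.

\vspace{8pt}
\noindent{\bf Remark 3.} The theorems also describe the smallest eigenvalues of a word. If $w$ is cyclically reduced and has $q\ge1$ letters that are not inverted, then $n^{q/2}$ times the smallest eigenvalue modulus of $w(\G)$ converges in distribution to $1/R_{w^{-1}}$.

\vspace{8pt}
\noindent{\bf Remark 4.} We do not treat polynomials that change with $n$, such as the long products in the second theorem of Chang, Li and Qi (2018). Nor do we treat rational functions in which a sum is inverted.

\section{Proofs}\label{proofs}

We begin with notation and eight lemmas. Lemmas~\ref{known}--\ref{weighted} are probabilistic, Lemmas~\ref{ihara} and \ref{lattice} are algebraic, and Lemma~\ref{count} combines the two groups. The proofs of the theorems come last.

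We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the Schatten norms, and $|\cdot|_1$ for the sum of the moduli of the entries of a matrix. The symbol $O_p(1)$ denotes a tight sequence. An event holds {\it with overwhelming probability} if its complement has probability $O(n^{-A})$ for every $A$. Constants may depend on $P$, on the laws of the $\xi_i$ and on any fixed list of links.

Let $\G_i=\sum_k\sigma_{ik}u_{ik}v_{ik}^*$ be a singular value decomposition, with $\sigma_{i1}\le\dots\le\sigma_{in}$ and with real vectors in the real case. Let $U_i$ and $V_i$ be the unitary matrices with columns $u_{ik}$ and $v_{ik}$. For a link $e=(i,W,j)$ put
\[
\dd_{ik}=\frac1{n\sigma_{ik}},\qquad \D_i=\diag(\dd_{ik}),\qquad \Z_e=\sqrt n\,U_i^*W(\G)V_j .
\]
Then
\begin{equation}\label{basic}
V_i^*\,\G_i^{-1}W(\G)\,V_j=\sqrt n\,\D_i\Z_e .
\end{equation}
In the first two lemmas we drop the index $i$.

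\begin{lemma}\label{known}
a. (Tao and Vu (2010, Section 6); Ram\'{\i}rez and Rider (2009) and Edelman (1988) for Gaussian entries.) For each fixed $k$, $(n\sigma_1,\dots,n\sigma_k)$ converges in distribution to a vector with positive finite coordinates. Its law depends only on the case, real or complex. In the complex case the limit of $(n\sigma_1)^2$ is standard exponential.

\noindent b. (Bai and Silverstein (2010, Theorem 5.8).) $\PP(\|\G\|\le3)\to1$.

\noindent c. (Cipolloni, Erd\H{o}s and Schr\"oder (2021, 2023), Theorem 3.1 with zero shift.) Let $R(z)$ be the resolvent of $\left(\begin{smallmatrix}0&\G\\ \G^*&0\end{smallmatrix}\right)$, and let $m_{sc}$ be the Stieltjes transform of the semicircle law. For $\varepsilon>0$ and deterministic unit vectors $a,b$, with overwhelming probability
\[
|\langle a,(R(z)-m_{sc}(z))b\rangle|\le\frac{n^\varepsilon}{\sqrt{n\operatorname{Im}z}}\qquad\text{for }|\operatorname{Re}z|\le3,\ \ \frac1n\le\operatorname{Im}z\le1 .
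\]
\end{lemma}

The proof of the next lemma contains a bound on the mean number of small singular values. Compare Cacciapuoti, Maltsev and Schlein (2013), where the entries have a density.

\begin{lemma}\label{decay}
For each $\alpha\in(0,1)$ we have $\max_kk^{1-\alpha}\dd_k=O_p(1)$. In the complex case, $u_k^Tu_l\to0$ in probability for fixed $k$ and $l$.
\end{lemma}

\noindent{\it Proof.} For $L\ge1$ put $\eta=L/n$, $\Phi=\eta^2(\G\G^*+\eta^2)^{-1}$ and $T=\tr\Phi$. We shall prove that
\begin{equation}\label{two}
\E T\le CL,\qquad\text{and}\qquad \E\sum_{x,y}\Phi_{xy}^2\to0\ \text{ for $L=1$ in the complex case}.
\end{equation}

These two facts imply the lemma. Taking $L=k^{1-\alpha}$ gives
\[
\PP(\dd_k\ge k^{-1+\alpha})\le\PP(T\ge k/2)\le Ck^{-\alpha},
\]
which is summable over the powers of two. The first assertion follows because $\dd_k$ decreases in $k$ and $\dd_1=O_p(1)$. The second follows from Lemma~\ref{known}(a) and the identity, for $L=1$,
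\[
\sum_{x,y}\Phi_{xy}^2=\sum_{k,l}\frac{|u_k^Tu_l|^2}{(1+n^2\sigma_k^2)(1+n^2\sigma_l^2)}.
\]

Let $\gamma=1/200$. Since $\Phi_{xx}=\eta\operatorname{Im}R_{xx}(\ii\eta)$, the first part of \eqref{two} follows from Lemma~\ref{known}(c) when $n^\gamma\le L\le n$. It is trivial when $L>n$. So assume that $L\le n^\gamma$.

Let $n^{-1/2}\omega$ be the first row of $\G$, and let $\G'$ consist of rows $2,\dots,n$. Define
\[
\Phi'=\eta^2(\G'^*\G'+\eta^2)^{-1},\qquad Q=\omega\Phi'\omega^*,\qquad a=n^{-1/2}\G'^*(\G'\G'^*+\eta^2)^{-1}\mathbf e_2,
\]
where $\mathbf e_2$ is the coordinate vector of row $2$. Then $T':=\tr\Phi'\ge T$, and Schur's formula gives
\[
n\Phi_{11}=\frac{L^2}{L^2/n+Q},\qquad \Phi_{12}=-\Phi_{11}\,\omega a .
\]

Let $R'_{xy}=R_{xy}-R_{x1}R_{1y}/R_{11}$ be the resolvent with the first index removed, and let $\eta_1=n^{-1+2\gamma}$. With overwhelming probability, all entries of $R(\ii\eta_1)$ and $R'(\ii\eta_1)$ have modulus at most $2$. As $\Phi$ and $\Phi'$ increase with $\eta$, their entries are then at most $2\eta_1$ in modulus. Moreover $\sqrt n\,a_x$ is an entry of $R'(\ii\eta)$, so the resolvent identity and Cauchy--Schwarz give
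\[
\sqrt n\,|a_x|\le2+\eta_1(2\eta_1/\eta^2)^{1/2}(2/\eta_1)^{1/2}.
\]
Hence, with overwhelming probability,
\begin{equation}\label{apriori}
n|\Phi_{xy}|\le2n^{2\gamma},\qquad \max\big(\sqrt{\Phi'_{xx}},|a_x|\big)\le\varepsilon_n:=4n^{-1/2+2\gamma}.
\end{equation}

Put $\kappa=n^{-10\gamma}$, $\Psi_1=(\kappa+Q)^{-1}$ and $\Psi_2=(\omega a)^2(\kappa+Q)^{-2}$. On the event \eqref{apriori} we have $L^2/n+Q\ge n^{-2\gamma}/2$. Therefore
\[
n\Phi_{11}\le2L^2\Psi_1,\qquad\text{and}\qquad n^2\Phi_{12}^2=\Psi_2+O(n^{-4\gamma})\ \text{ if }L=1 .
\]
All these variables have polynomially bounded moments, so the complement of \eqref{apriori} is negligible in expectations.

Condition on a $\G'$ satisfying the second bound in \eqref{apriori}. Derivatives in the real or imaginary part of $\omega_x$ satisfy $|\partial Q|\le2\varepsilon_n\sqrt Q$ and $|\partial^2Q|\le2\varepsilon_n^2$. Thus, for $j=1,2$,
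\[
|\partial^3\Psi_j|\le C\varepsilon_n^3\kappa^{-7/2}(1+|\omega a|^2).
\]
Replace the coordinates of $\omega$ one at a time by standard normal variables. The moments of order one and two agree and $\|a\|^2\le16n^{4\gamma}$. So Taylor's formula shows that the conditional mean of $\Psi_j$ changes by $O(n^{-1/2+45\gamma})=O(n^{-1/4})$.

For complex Gaussian $\omega$ the mean of $\Psi_2$ is zero, as $\omega\mapsto\ii\omega$ changes its sign. Since $n\E\Phi_{11}^2\to0$, exchangeability of the rows gives the second part of \eqref{two}.

Let $\beta=1$ in the real case and $\beta=2$ in the complex case. The eigenvalues $\phi_j$ of $\Phi'$ lie in $[0,1]$. For Gaussian $\omega$ and $T'\ge4$, the mean of $\Psi_1$ is therefore at most
\[
\int_0^\infty\prod_j(1+2t\phi_j/\beta)^{-\beta/2}\,dt\le\int_0^\infty(1+2t/\beta)^{-\beta T'/2}\,dt\le\frac2{T'}.
\]
By exchangeability,
\[
\E(T;\,T\ge4L)\le\E(n\Phi_{11};\,T'\ge4L)\le CL^2(L^{-1}+n^{-1/4})\le CL .
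\]
This proves the first part of \eqref{two}. \hfill$\blacksquare$

\vspace{10pt}

The law of $\G_i$ is invariant under permutations of its rows and of its columns. We may therefore assume that
\[
\G_i(x,y)=\G_i^0(\pi_ix,\pi_i'y),\qquad u_{ik}(x)=u^0_{ik}(\pi_ix),\qquad v_{ik}(y)=v^0_{ik}(\pi_i'y).
\]
Here $\G_i^0$ is a copy of $\G_i$ with singular vectors $u^0_{ik},v^0_{ik}$, and the $2m$ permutations $\pi_i,\pi_i'$ are uniform and independent of each other and of the $\G_i^0$. Let $\E'$ denote expectation over the permutations alone. The $\dd_{ik}$ do not depend on them.

Write $\widehat\G$, $\hat u$, $\hat v$ for $\sqrt n$ times $\G_i^0$, $u^0_{ik}$, $v^0_{ik}$, and let $\chi=\E\xi_i^2\in\{0,1\}$. There are events $\Omega_n$, determined by the $\G_i^0$, with $\PP(\Omega_n)\to1$, on which the following hold uniformly.
\begin{itemize}
\item[(i)] Each $\G_i^0$ is invertible and has norm at most $3$.
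\item[(ii)] The entries of $\widehat\G$, $\hat u$ and $\hat v$ are at most $n^{o(1)}$ in modulus.
\item[(iii)] The row and column sums of $\widehat\G$, and the coordinate sums of $\hat u$ and $\hat v$, are at most $n^{1/2+o(1)}$ in modulus. The total sum of $\widehat\G$ is at most $n^{1+o(1)}$ in modulus.
\item[(iv)] The averages of $|\widehat\G(x,y)|^2$ and of $\widehat\G(x,y)^2$ are within $n^{-1/2}$ of $1$ and $\chi$, respectively.
\end{itemize}
The bounds on the entries and sums of $\widehat\G$ are moment estimates. For the vectors, apply Lemma~\ref{known}(c) at $z=\sigma_{ik}+\ii/n$ to coordinate vectors and to constant unit vectors in each block.

\begin{lemma}\label{wick}
Fix links $e_1,\dots,e_q$, and let $X_t$ be $\Z_{e_t}(k_t,l_t)$ or its complex conjugate. On $\Omega_n$, uniformly in the indices $k_t,l_t$,
\[
\E'(X_1\cdots X_q)=\sum_{\text{\rm pairings}}\ \prod_{\{s,t\}}\langle X_s,X_t\rangle+O(n^{-1/3}).
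\]
The bracket vanishes for different links, commutes with complex conjugation, and for $e=(i,W,j)$ is given by
\begin{align*}
\langle \Z_e(k,l),\overline{\Z_e(k',l')}\rangle&=1_{k=k'}1_{l=l'},\\
\langle \Z_e(k,l),\Z_e(k',l')\rangle&=\chi^{|W|}\,\overline{u_{ik}^Tu_{ik'}}\;v_{jl}^Tv_{jl'}\qquad(0^0=1).
\end{align*}
\end{lemma}

\noindent{\it Proof.} If $W=g_{s_1}\cdots g_{s_h}$, then
\[
\Z_e(k,l)=\sqrt n\sum_{x_0,\dots,x_h}\overline{u_{ik}(x_0)}\,\G_{s_1}(x_0,x_1)\cdots\G_{s_h}(x_{h-1},x_h)\,v_{jl}(x_h).
\]
Call this expression a {\it string}, and call its summation variables {\it nodes}. Let $J$ be the number of nodes in all $q$ strings. In terms of $\widehat\G,\hat u,\hat v$, the product of the strings carries the factor $n^{-J/2}$.

Each node occupies two {\it slots}, one in each adjacent factor. The {\it colour} of a slot is the permutation $\pi_i$ or $\pi_i'$ that acts on it. Because $g_i^{-1}Wg_j^{-1}$ is reduced, the two slots of a node have different colours.

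Group the terms by the partition $\mathcal P$ of the nodes according to equal values. Let $\mathcal Q$ be the partition of the slots in which two slots are together when they have the same colour and their nodes lie in one block of $\mathcal P$. Every term with pattern $\mathcal P$ has the same expectation $A(\mathcal Q)$. It is the average of the product of entries of $\widehat\G,\hat u,\hat v$ over those labellings of the blocks of $\mathcal Q$ by $\{1,\dots,n\}$ that are injective within each colour.

We claim that if $\mathcal Q$ has $s$ singletons, then
\begin{equation}\label{single}
|A(\mathcal Q)|\le n^{-s/2+o(1)}.
\end{equation}
By inclusion--exclusion, the injective sum is a bounded linear combination of unrestricted sums over coarsenings $\mathcal Q'$ of $\mathcal Q$. Suppose that $\mathcal Q'$ has $s'$ singletons. Summing over their labels first and using (ii) and (iii), we bound its unrestricted sum by $n^{|\mathcal Q'|-s'/2+o(1)}$. Since $|\mathcal Q'|\le|\mathcal Q|-(s-s')/2$, this proves \eqref{single}.

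The pattern $\mathcal P$ thus contributes at most $n^{|\mathcal P|-J/2-s/2+o(1)}$. A block of $b$ nodes with $s_0$ singleton slots adds $1-b/2-s_0/2$ to the exponent. If $b=1$, then $s_0=2$. So this number is at most $-1/2$ unless $b=2$ and $s_0=0$, in which case it is zero. We may therefore assume that $\mathcal P$ pairs the nodes and $\mathcal Q$ pairs the slots. Up to an error $n^{-1+o(1)}$, the contribution is then the unrestricted average for $\mathcal Q$.

The pairing of slots joins the factors into cycles of matrices and into paths with a vector at each end. The unrestricted average is a product over these components. By (i), a cycle of $c$ matrices gives $O(n^{1-c/2})$. Here $c\ge2$, since the row and column slots of a matrix have different colours. A path through $c$ matrices gives $O(n^{-c/2})$. Up to $O(n^{-1/2})$, we may thus assume that each matrix is paired with a single other matrix, and each vector with a vector of the same colour.

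Now start from the factor $u$ of a string. It is paired with the factor $u$ of another string, so the first nodes of the two strings are paired. Then the next factors are paired, and so on to the ends. The two strings therefore have the same link and are matched factor by factor. By (iv), such a pair contributes its bracket, up to $O(n^{-1/2})$. \hfill$\blacksquare$

\begin{lemma}\label{traces}
Fix links $e_1,\dots,e_p$, and let $\Delta_1,\dots,\Delta_p$ be matrices that do not depend on the permutations. On $\Omega_n$,
\begin{equation}\label{trbound}
\E'|\tr(\Delta_1\Z_{e_1}\cdots\Delta_p\Z_{e_p})|^2\le C\prod_t\|\Delta_t\|_2^2+Cn^{-1/3}\prod_t|\Delta_t|_1^2 .
\end{equation}
The limits \eqref{tau} exist. Jointly for finitely many classes of positive degree,
\begin{equation}\label{trconv}
n^{-(\deg g)/2}\tr g(\G)\td\tau(g).
\end{equation}
\end{lemma}

\noindent{\it Proof.} Expand the square and apply Lemma~\ref{wick}. The error terms give the second term in \eqref{trbound}. Each nonzero bracket contracts a row index with a row index, and a column index with a column index, through unitary matrices. A pairing therefore gives a product of traces in which the $\Delta_t$, their conjugates and their transposes alternate with unitary matrices. Each $\Delta_t$ joins a column index to a row index, so each trace contains at least two of them. Such a trace is bounded by the product of their Hilbert--Schmidt norms. This proves \eqref{trbound}.

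For the Gaussian arrays $Z_e$, the same bound holds without the second term. Lemmas~\ref{known}(a) and \ref{decay} give $\sum_kd_{ik}^2<\infty$ almost surely. Hence the traces in \eqref{tau} converge in mean square, conditionally on the $D_i$.

By \eqref{basic}, the left side of \eqref{trconv} is $\tr(\D_{i_1}\Z_{e_1}\cdots\D_{i_p}\Z_{e_p})$. Lemmas~\ref{decay} and \ref{wick} show that the conditional moments of finitely many fixed entries of the $\Z_e$ converge in probability to those of the $Z_e$. Together with Lemma~\ref{known}(a), this proves \eqref{trconv} when each $\D_i$ is truncated to its first $L$ entries.

Choose $\alpha<1/(6p)$ and let $Y=\max_{i,k}k^{1-\alpha}\dd_{ik}=O_p(1)$. Remove the truncations one at a time. By \eqref{trbound}, the total change has conditional second moment at most
\[
CY^{2p}\big(L^{-1+2\alpha}+n^{2p\alpha-1/3}\big).
\]
Letting $n\to\infty$ and then $L\to\infty$ completes the proof. \hfill$\blacksquare$

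\vspace{10pt}

From now on fix $\alpha=1/30$, and put
\[
Y=\max_{i,k}k^{1-\alpha}\dd_{ik},\qquad \Theta=\diag(k^\alpha),\qquad \M_e=\D_i^{1/2}\Z_e\D_j^{1/2}\quad\text{for }e=(i,W,j).
\]
Write $\M_e=\M_e^++\M_e^-$, where $\M_e^+$ is the strictly upper triangular part. Each row of $\M_e$ has a squared norm that diverges logarithmically, which is why weights are needed.

\begin{lemma}\label{weighted}
For fixed links $e$ and $e'$, the three quantities
\[
\|\Theta^{-1}\M_e^-\Theta\|_4,\qquad\|\Theta\M_e^+\Theta^{-1}\|_4,\qquad\|\Theta\M_e^+\M_{e'}^-\Theta\|_2
\]
are $O_p(1)$.
\end{lemma}

\noindent{\it Proof.} We work on $\Omega_n$. The first matrix has entries $a_{kl}\Z_e(k,l)$, where
\[
a_{kl}=(\dd_{ik}\dd_{jl})^{1/2}(l/k)^\alpha1_{k\ge l}.
\]
We have $\sum_la_{kl}^2\le CY^2k^{-1+2\alpha}$ and $\sum_ka_{kl}^2\le CY^2l^{-1+2\alpha}$. The fourth power of the norm is
\[
\sum_{k,k',l,l'}a_{kl}a_{k'l}a_{k'l'}a_{kl'}\,\Z_e(k,l)\overline{\Z_e(k',l)}\,\Z_e(k',l')\overline{\Z_e(k,l')}.
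\]
Apply Lemma~\ref{wick}. Two of the pairings give $\sum_k(\sum_la_{kl}^2)^2$ and $\sum_l(\sum_ka_{kl}^2)^2$. The third has weight at most $|u_{ik}^Tu_{ik'}|^2|v_{jl}^Tv_{jl'}|^2$. Since $U_i^TU_i$ and $V_j^TV_j$ are unitary, the arithmetic--geometric mean inequality bounds its contribution by $\sum a_{kl}^4$. The error term is at most $CY^4n^{4\alpha-1/3}$. The conditional mean is thus at most $CY^4$. The second matrix is treated in the same way, with rows and columns exchanged.

Let $e'=(i',W',j')$, and let $E_{lk}$ be a matrix unit. The $(k,l)$ entry of the third matrix is
\[
(kl)^\alpha(\dd_{ik}\dd_{j'l})^{1/2}\tr(E_{lk}\Z_e\Delta\Z_{e'}),\qquad \Delta=\diag\big((\dd_{jh}\dd_{i'h})^{1/2}1_{h>k,\,h\ge l}\big)_h .
\]
By \eqref{trbound}, its conditional second moment is at most
\[
CY^4(kl)^{-1+3\alpha}\big(\max(k,l)^{-1+2\alpha}+n^{2\alpha-1/3}\big).
\]
The sum over $k,l\le n$ is at most $CY^4(1+n^{8\alpha-1/3})\le CY^4$. As $Y=O_p(1)$, the lemma follows. \hfill$\blacksquare$

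\vspace{10pt}

We turn to the algebra. For $e=(i,W,j)$ write $|e|=|W|+1$. For a class $[g]$ of positive degree, let $\nu(g)$ be the number of rotations that fix its chain of links. In the next lemma the $\G_i$ are arbitrary invertible matrices of a common size.

\begin{lemma}\label{ihara}
There are positive integers $\ell,N$, positive constants $C,\zeta_0$, and $N\times N$ matrices $c_e(\zeta)$, analytic on $|\zeta|\le\zeta_0$, with the following properties. For $e=(i,W,j)$, the matrix $c_e$ is supported in block $(i,j)$ of an $m\times m$ block decomposition, and $\|c_e(\zeta)\|\le(C|\zeta|)^{|e|}$. Put
\[
\mathcal K(\zeta)=\sum_{e=(i,W,j)}c_e(\zeta)\otimes\G_i^{-1}W(\G).
\]

\noindent a. If $\max_i\|\G_i\|\le3$, then $\det(I-\zeta^\ell P(\G))$ and $\det(I-\mathcal K(\zeta))$ have the same zeros in $|\zeta|\le\zeta_0$, with the same multiplicities.

\noindent b. If $e_1,\dots,e_p$ is the chain of $[g]$, then, as power series,
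\begin{equation}\label{dictionary}
\tr(c_{e_1}\cdots c_{e_p})=\nu(g)\sum_{k\ge1}\frac{t_k(g)}k\,\zeta^{\ell k}.
\end{equation}
For a sequence of links that is not a closed chain, this trace is zero.
\end{lemma}

\noindent{\it Proof.} Let $\mathcal S=\{g_1^{\pm1},\dots,g_m^{\pm1}\}$ and write $\bar s=s^{-1}$. Choose $\ell$ so that each $g$ with $p_g\ne0$ is a product $s_1\cdots s_\ell$ of elements of $\mathcal S\cup\{1\}$. For each such $g$, attach a directed cycle of length $\ell$ to a common base vertex. Label its edges $p_g\otimes s_1(\G)$, $I\otimes s_2(\G),\dots,I\otimes s_\ell(\G)$. The block adjacency matrix of this graph has the form
\[
\mathcal T=a_0\otimes I+\sum_{s\in\mathcal S}a_s\otimes s(\G).
\]
Eliminating all vertices but the base gives $\det(I-\zeta\mathcal T)=\det(I-\zeta^\ell P(\G))$.

For small matrices $b_s$ of the same size as $a_0$, put $h=I+\sum_s(I-b_sb_{\bar s})^{-1}b_sb_{\bar s}$. The map
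\[
(b_s)\mapsto\big(h^{-1}(I-b_sb_{\bar s})^{-1}b_s\big)
\]
is tangent to the identity at zero. Hence there are analytic functions $b_s(\zeta)=O(\zeta)$ such that
\[
h^{-1}(I-b_sb_{\bar s})^{-1}b_s=\zeta(I-\zeta a_0)^{-1}a_s,\qquad s\in\mathcal S .
\]

Let $B$ be the matrix with blocks $B_{st}=1_{t\ne\bar s}\,b_s\otimes s(\G)$. Then $B=\mathcal B(\mathbf 1\mathbf 1^T-\mathcal I)$, where $\mathcal B=\diag(b_s\otimes s(\G))$, $\mathbf 1$ is a column of identity blocks, and $\mathcal I$ exchanges $s$ and $\bar s$. Since $(\mathcal B\mathcal I)^2=\diag(b_sb_{\bar s}\otimes I)$,
\begin{align*}
\det(I-B)&=\det(I+\mathcal B\mathcal I)\,\det\big(I-\mathbf 1^T(I+\mathcal B\mathcal I)^{-1}\mathcal B\mathbf 1\big)\\
&=\prod_{i}\det(I-b_{g_i}b_{\bar g_i})^n\,\det\Big(h\otimes I-\sum_s(I-b_sb_{\bar s})^{-1}b_s\otimes s(\G)\Big).
\end{align*}
The last matrix equals $(h(I-\zeta a_0)^{-1}\otimes I)(I-\zeta\mathcal T)$.

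Let $B_{+}$ be the part of $B$ indexed by $g_1,\dots,g_m$. Take the Schur complement of $I-B_+$ in $I-B$, and expand $(I-B_+)^{-1}$ as a geometric series. The complement is $I-\mathcal K$, with
\[
c_e=E_{ij}\otimes b_{\bar g_i}b_{s_1}\cdots b_{s_t}\qquad\text{for }e=(i,\,s_1\cdots s_t,\,j).
\]
Consequently
\begin{equation}\label{factor}
\det(I-\zeta^\ell P(\G))=f(\zeta)^n\det(I-B_+)\det(I-\mathcal K),
\end{equation}
where $f$ is analytic, does not depend on $\G$, and satisfies $f(0)=1$. For small $\zeta_0$ and $\max_i\|\G_i\|\le3$, the series converge and the first two factors on the right do not vanish. This proves (a).

Take logarithms in \eqref{factor} and expand in $\zeta$. The first two factors on the right produce only traces of words of degree zero. The term $-p^{-1}\tr\mathcal K^p$ produces the classes of degree $p$, each through the $p/\nu(g)$ distinct rotations of its chain. Each power of $\zeta$ involves finitely many classes.

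The functions $\G\mapsto\tr g(\G)$, taken over all sizes, are linearly independent for distinct classes. Indeed, finitely many classes stay distinct in some finite quotient of $F_m$ (Lyndon and Schupp, 1977, Proposition I.4.8), and the characters of a finite group span its class functions. Comparing coefficients with \eqref{tk} proves \eqref{dictionary}. The last assertion follows from the block form of $c_e$. \hfill$\blacksquare$

\begin{lemma}\label{lattice}
If $\delta>0$, the supremum in \eqref{delta} is attained. In Lemma~\ref{ihara} we may then assume that $\theta=\ell/\delta$ is an integer. Moreover, there is a matrix $S(\zeta)$, meromorphic at zero with $\det S\not\equiv0$, such that
\[
\tilde c_e:=S^{-1}c_eS=O(\zeta^\theta)\qquad\text{for every link }e.
\]
\end{lemma}

\noindent{\it Proof.} Let $\operatorname{ord}$ denote the order of vanishing at $\zeta=0$. By \eqref{dictionary},
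\begin{equation}\label{theta}
\theta=\inf\big\{p^{-1}\operatorname{ord}\tr(c_{e_1}\cdots c_{e_p}):\ p\ge1,\ e_1,\dots,e_p\text{ links}\big\}.
\end{equation}
By Procesi (1976, Theorem 3.4), the trace of a product of $N\times N$ matrices is a polynomial in the traces of products of fewer than $2^N$ of them. This polynomial has constant coefficients and is homogeneous in the matrices. So we may restrict \eqref{theta} to $p<2^N$. The orders are positive integers, and hence the infimum is attained and rational. Replacing $\zeta$ by $\zeta^q$ and $\ell$ by $q\ell$, for a suitable $q$, makes $\theta$ an integer.

Let $\mathcal O$ be the ring of analytic germs at zero, a discrete valuation ring, and let $\mathcal M$ be its field of fractions. By \eqref{theta}, every product of the matrices $c_e'=\zeta^{-\theta}c_e$ has its trace in $\mathcal O$. Let $\mathcal A$ be the unital $\mathcal M$-algebra they generate, and let $\mathcal J$ be the kernel of the form $\tr(xy)$ on $\mathcal A$. In characteristic zero, $\mathcal J$ is an ideal of nilpotent matrices. It therefore acts as zero on each composition factor of the $\mathcal A$-module $\mathcal M^N$.

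Choose products $w_a$ that form a basis of $\mathcal A/\mathcal J$, and let $w_a^\vee$ be the dual basis. Every product $w$ satisfies
\[
w\equiv\sum_a\tr(ww_a)\,w_a^\vee\pmod{\mathcal J}.
\]
On each composition factor, the orders of the entries of all products are thus bounded below. The images of a basis under all products then generate a free $\mathcal O$-module of full rank, which is invariant under every $c_e'$.

In a basis adapted to these modules, the $c_e'$ are block upper triangular with analytic diagonal blocks. The orders of the other blocks are bounded below, uniformly in $e$. Conjugating by a diagonal matrix that is a suitable power of $\zeta$ on each block makes them analytic too. \hfill$\blacksquare$

\vspace{10pt}

The last lemma is the tightness estimate. Let $\Lambda_n$ be the collection of nonzero eigenvalues of $n^{-\delta/2}P(\G)$, with multiplicities.

\begin{lemma}\label{count}
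If $\delta>0$ and $k_0>8/\delta$, then $\sum_{\lambda\in\Lambda_n}|\lambda|^{k_0}=O_p(1)$.
\end{lemma}

\noindent{\it Proof.} We work on $\Omega_n$. Conjugate $\mathcal K$ first by the block diagonal matrix with blocks $I\otimes V_i\D_i^{1/2}$, and then by $S\otimes I$. By \eqref{basic} the result is $K=K^++K^-$, where
\[
K^\pm(\zeta)=\sqrt n\sum_e\tilde c_e(\zeta)\otimes\M_e^\pm .
\]
These functions are analytic near zero and vanish there. Define
\[
\widetilde K=\begin{pmatrix}K^-&K^-\\K^+K^-&K^++K^+K^-\end{pmatrix}.
\]
Then $\det(I-\widetilde K)=\det(I-K)$, because
\[
I-\widetilde K=\begin{pmatrix}I&0\\K^+&I\end{pmatrix}\left(I-\begin{pmatrix}K^-\\K^+\end{pmatrix}\begin{pmatrix}I&I\end{pmatrix}\right).
\]
Write $\Theta$ also for $I\otimes\Theta$, and put $\widehat K=\diag(\Theta^{-1},\Theta)\,\widetilde K\,\diag(\Theta,\Theta^{-1})$. Since $\|\Theta^{-1}\|\le1$,
\begin{equation}\label{Khat}
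\|\widehat K\|_4\le2\|\Theta^{-1}K^-\Theta\|_4+\|\Theta K^+\Theta^{-1}\|_4+2\|\Theta K^+K^-\Theta\|_2 .
\end{equation}

Let $|\zeta|\le2n^{-1/(4\theta)}$ and $y=\sqrt n\,|\zeta|^\theta$. We have $\|\tilde c_e\|\le C|\zeta|^{-C}(C|\zeta|)^{|e|}$, and the number of links of a given length grows at most exponentially. Hence there is a fixed $L$ such that, for large $n$,
\[
\sum_{|e|>L}3^{|e|}\|\tilde c_e\|\le n^{-10}|\zeta|^\theta .
\]
Also $\|\M_e^\pm\|_2\le3^{|e|}nY$ and $\|\Theta\|=n^\alpha$. So the terms of \eqref{Khat} that involve a link with $|e|>L$ add up to at most $C(1+Y^2)(y+y^2)$. For the finitely many other links we use $\|\tilde c_e\|\le C|\zeta|^\theta$ and Lemma~\ref{weighted}. We obtain
\begin{equation}\label{Kbound}
\|\widehat K(\zeta)\|_4\le Y_n(y+y^2),
\end{equation}
where $Y_n=O_p(1)$ does not depend on $\zeta$.

Consider the regularized determinant
\[
\varphi(\zeta)=\det(I-\widehat K)\exp\tr\big(\widehat K+\widehat K^2/2+\widehat K^3/3\big).
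\]
It is analytic and $\varphi(0)=1$. By Lemma~\ref{ihara}(a), it has the same zeros as $\det(I-\zeta^\ell P(\G))$. The inequality $\log|(1-z)e^{z+z^2/2+z^3/3}|\le C|z|^4$ and Weyl's inequality give $\log|\varphi|\le C\|\widehat K\|_4^4$.

An element of $\Lambda_n$ with $|\lambda|\ge x$ gives a zero of $\varphi$ with $y\le x^{-1/\delta}$. If $x^{-1/\delta}\le n^{1/4}$, then Jensen's formula on the disc of twice the corresponding radius, together with \eqref{Kbound}, yields
\[
\#\{\lambda\in\Lambda_n:|\lambda|\ge x\}\le C(1+Y_n^4)\big(x^{-4/\delta}+x^{-8/\delta}\big).
\]
For smaller $x$ the same bound holds because there are only $rn$ eigenvalues. The left side is an integer, so taking $x$ large shows that the largest modulus is $O_p(1)$. Integrating the bound against $k_0x^{k_0-1}dx$, from zero to the largest modulus, proves the lemma. \hfill$\blacksquare$

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{thm1}.} Lemma~\ref{lattice} shows that $\delta$ is rational.

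Suppose that $\delta=0$. By Lemma~\ref{ihara}(b), $\tr\mathcal K^p=0$ for every $p$, so $\det(I-\mathcal K)=1$. Lemma~\ref{ihara}(a) then gives $M_n\le\zeta_0^{-\ell}$ on $\Omega_n$. This proves (a).

Suppose now that $\delta>0$, and fix an integer $k_0>8/\delta$. Let $k>k_0$ and divide \eqref{tk} by $n^{\delta k/2}$. Classes of degree zero contribute $O(n^{1-\delta k/2})=o(1)$ on $\Omega_n$. By \eqref{trconv}, the other classes of degree less than $\delta k$ are also negligible. Hence, jointly in $k>k_0$,
\begin{equation}\label{powers}
\sum_{\lambda\in\Lambda_n}\lambda^k\td\tau_k .
\end{equation}

For each $A$, the configurations in $\C\setminus\{0\}$ with $\sum|\lambda|^{k_0}\le A$ form a compact set in the vague topology. On this set, the largest modulus and the power sums of order $k>k_0$ are continuous. For small $z$,
\[
\sum_{k>k_0}z^k\sum_\lambda\lambda^k=\sum_\lambda\frac{(\lambda z)^{k_0+1}}{1-\lambda z}.
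\]
The right side is meromorphic in $\C$. Its poles are the points $1/\lambda$, and its residues give their multiplicities. So the power sums determine the configuration, and the largest modulus is $\limsup_k|\sum_\lambda\lambda^k|^{1/k}$.

By Lemma~\ref{count} and \eqref{powers}, the sequence $\Lambda_n$ is tight and the power sums of every subsequential limit have the law of $(\tau_k)_{k>k_0}$. This proves the convergence assertions in (b), and shows that $R_P<\infty$.

It remains to prove that $R_P$ is positive and unbounded. By Lemma~\ref{lattice} there are $k_*$ and a class $[g]$ of degree $p=\delta k_*$ with $t_{k_*}(g)\ne0$. Let $e_1,\dots,e_p$ be its chain. Let $H$ be the value at $\zeta=0$ of $\zeta^{-\theta p}\tilde c_{e_1}\cdots\tilde c_{e_p}$. Since $\nu(g^s)=s\nu(g)$, formula \eqref{dictionary} gives
\[
t_{sk_*}(g^s)=\frac{k_*}{\nu(g)}\tr H^s,\qquad s\ge1 .
\]
In particular $\tr H\ne0$. The spectral radius $\rho=\limsup_s|\tr H^s|^{1/s}$ of $H$ is therefore positive.

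Let $y$ be the average of the real parts of the $p$ variables $Z_{e_t}(t,t+1)$, with indices taken modulo $p$ in $\{1,\dots,p\}$. Write $Z=Z^\perp+yX$, where $X$ equals one in these $p$ positions and zero elsewhere. Then $y$ is a non-degenerate normal variable, independent of $(D,Z^\perp)$.

Conditionally on $(D,Z^\perp)$, the variable $\tau_{sk_*}$ is a polynomial in $y$ of degree at most $ps$. This is clear for the truncated traces and passes to their conditional mean square limits. The coefficient of $y^{ps}$ is obtained by substituting $X$ for $Z$. After this substitution, a nonzero term in \eqref{tau} must follow the cycle $1,2,\dots,p$ with the links $e_1,\dots,e_p$. Only the class $[g^s]$ contributes, and the coefficient is
\[
t_{sk_*}(g^s)\,\nu(g)\,\Pi^s=k_*\Pi^s\tr H^s,\qquad\text{where }\Pi=\prod_{t=1}^pd_{i_t,t}>0 .
\]

By P\'olya (1928), a complex polynomial of degree $q$ with leading coefficient $a$ has modulus at most $b$ on a subset of the real line of length at most $4(b/|a|)^{1/q}$. If $R_P<x$, then $|\tau_{sk_*}|\le x^{sk_*}$ for all large $s$. Apply Fatou's lemma along a sequence on which $|\tr H^s|^{1/s}\to\rho$. This gives
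\begin{equation}\label{polya}
\operatorname{Leb}\{y\in\mathbb R:\ R_P<x\}\le4\Big(\frac{x^{k_*}}{\rho\,\Pi}\Big)^{1/p}.
\end{equation}
The density of $y$ is bounded and everywhere positive. Letting $x\downarrow0$ shows that $\PP(R_P=0)=0$. The finiteness of the bound shows that $\PP(R_P\ge x)>0$ for every $x$. \hfill$\blacksquare$

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{thm2}.} Since $\deg w^k=pk$, we have $\delta=p$ and $\tau_k=\tau(w^k)$. Let $e_t=(i_t,W_t,i_{t+1})$ be the chain of $w$.

Suppose that $i_1,\dots,i_p$ are distinct. Then the links are distinct, and $D_{i_1},Z_{e_1},\dots,D_{i_p},Z_{e_p}$ are independent. The law of $(\tau_k)$, and hence of $R_w$, is the same for all such words with $p$ inverse letters. One of them is $g_1^{-1}g_{p+1}\cdots g_p^{-1}g_{2p}$. With complex Gaussian entries, this word is a product of $p$ independent spherical matrices. The result \eqref{clq} of Chang, Li and Qi (2018) therefore identifies the common law.

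This law has a finite mean. Indeed, the maximum in \eqref{clq} is at most
\[
\prod_j\Gamma_{1j}^{-1/2}+\Big(\sum_{i\ge2}\prod_j\Gamma_{ij}^{-3/2}\Big)^{1/3},
\]
while $\E\Gamma_{1j}^{-1/2}<\infty$ and $\E\Gamma_{ij}^{-3/2}=\Gamma(i-3/2)/\Gamma(i)=O(i^{-3/2})$ for $i\ge2$.

Suppose now that some index occurs at least twice among $i_1,\dots,i_p$. Repeat the derivation of \eqref{polya}, this time with $X$ equal to one in position $(1,1)$ of each array $Z_{e_t}$ and zero elsewhere. Then $\tau_k$ is a polynomial in $y$ of degree $pk$ with leading coefficient $\Pi_1^k$, where $\Pi_1=\prod_td_{i_t,1}$. Hence
\[
\PP(R_w<\varepsilon\Pi_1\mid D)\le C\varepsilon^{1/p}.
\]
Taking $\varepsilon$ small gives $\E R_w\ge c\,\E\Pi_1$ for some $c>0$. By Lemma~\ref{known}(a), the variables $d_{i1}^{-2}$ are independent and standard exponential, so $\E d_{i1}^2=\infty$. One of the $d_{i1}$ occurs in $\Pi_1$ with exponent at least two. Therefore $\E R_w=\infty$. \hfill$\blacksquare$

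\section*{References}
{\small

\bib Adhikari, K., Reddy, N. K., Reddy, T. R. and Saha, K. (2016). Determinantal point processes in the plane from products of random matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 52}, 16--46.

\bib Bai, Z. and Silverstein, J. W. (2010). {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

\bib Bass, H. (1980). Groups of integral representation type. {\it Pacific J. Math.} {\bf 86}, 15--51.

\bib Bordenave, C., Chafa\"{\i}, D. and Garc\'{\i}a-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. {\it Probab. Theory Related Fields} {\bf 182}, 1163--1181.

\bib Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. {\it Ann. of Math.} {\bf 190}, 811--875.

\bib Cacciapuoti, C., Maltsev, A. and Schlein, B. (2013). Local Marchenko--Pastur law at the hard edge of sample covariance matrices. {\it J. Math. Phys.} {\bf 54}, 043302.

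\bib Chafa\"{\i}, D., Garc\'{\i}a-Zelada, D. and Xu, Y. Y. (2025). On the spectral radius of the ratio of Girko matrices. arXiv:2510.18669.

\bib Chang, S., Li, D. and Qi, Y. (2018). Limiting distributions of spectral radii for product of matrices from the spherical ensemble. arXiv:1801.06877.

\bib Cipolloni, G., Erd\H{o}s, L. and Schr\"oder, D. (2021). Fluctuation around the circular law for random matrices with real entries. {\it Electron. J. Probab.} {\bf 26}, paper 24.

\bib Cipolloni, G., Erd\H{o}s, L. and Schr\"oder, D. (2023). Central limit theorem for linear eigenvalue statistics of non-Hermitian random matrices. {\it Comm. Pure Appl. Math.} {\bf 76}, 946--1034.

\bib Collins, B., Kitagawa, Y., Miyagawa, A., Yuan, W. and Zhong, P. (2026). Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.

\bib Collins, B., Mai, T., Miyagawa, A., Parraud, F. and Yin, S. (2024). Convergence for noncommutative rational functions evaluated in random matrices. {\it Math. Ann.} {\bf 388}, 543--574.

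\bib Dubach, G. and Peled, Y. (2021). On words of non-Hermitian random matrices. {\it Ann. Probab.} {\bf 49}, 1886--1916.

\bib Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. {\it SIAM J. Matrix Anal. Appl.} {\bf 9}, 543--560.

\bib G\"otze, F., K\"osters, H. and Tikhomirov, A. (2015). Asymptotic spectra of matrix-valued functions of independent random matrices and free probability. {\it Random Matrices Theory Appl.} {\bf 4}, 1550005.

\bib Gubinelli, M., Imkeller, P. and Perkowski, N. (2015). Paracontrolled distributions and singular PDEs. {\it Forum Math. Pi} {\bf 3}, e6.

\bib Han, Y. (2026). Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664.

\bib Hoeffding, W. (1951). A combinatorial central limit theorem. {\it Ann. Math. Statist.} {\bf 22}, 558--566.

\bib Jiang, T. and Qi, Y. (2017). Spectral radii of large non-Hermitian random matrices. {\it J. Theoret. Probab.} {\bf 30}, 326--364.

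\bib Kostlan, E. (1992). On the spectra of Gaussian matrices. {\it Linear Algebra Appl.} {\bf 162--164}, 385--388.

\bib Liu, D.-Z. and Wang, Y. (2019). Phase transitions for infinite products of large non-Hermitian random matrices. arXiv:1912.11910.

\bib Lyndon, R. C. and Schupp, P. E. (1977). {\it Combinatorial Group Theory}. Springer.

\bib Ma, Y. and Meng, X. (2026). From Gaussian to Gumbel: extreme eigenvalues of complex Ginibre products with exact rates. arXiv:2604.13134.

\bib Male, C. (2020). Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. {\it Mem. Amer. Math. Soc.} {\bf 267}, no. 1300.

\bib P\'olya, G. (1928). Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenh\"angende Gebiete. {\it Sitzungsber. Preuss. Akad. Wiss.}, 228--232, 280--282.

\bib Procesi, C. (1976). The invariant theory of $n\times n$ matrices. {\it Adv. Math.} {\bf 19}, 306--381.

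\bib Ram\'{\i}rez, J. A. and Rider, B. (2009). Diffusion at the random matrix hard edge. {\it Comm. Math. Phys.} {\bf 288}, 887--906.

\bib Rider, B. (2003). A limit theorem at the edge of a non-Hermitian random matrix ensemble. {\it J. Phys. A} {\bf 36}, 3401--3409.

\bib Tao, T. and Vu, V. (2010). Random matrices: the distribution of the smallest singular values. {\it Geom. Funct. Anal.} {\bf 20}, 260--297.

\bib Vianna, G. (2026). Hard-edge determinant fields and second-moment universality for random matrix ratios. arXiv:2608.27641.
\par}

\end{document}
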